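# THE COST OF TRANSIENT SIMULATION WITHOUT A COUPLING

Claude

*Autonomous unpublished manuscript*

The empirically based coupling estimator of Wong, Glynn, and Iglehart has two ingredients: restarts from stored states, and a coupling that can be simulated. We ask how far the first can replace the second. We take the worst case over discrete-time Markov chains with bounded output that admit a coupling time with tail $O(t^{-a})$, $a>1$. One simulation must deliver the transient mean, to accuracy $\epsilon$, at any horizon named afterwards. With the coupling, $O(\epsilon^{-2})$ transitions suffice. Without it, every black-box procedure with $k$ nested stages needs $\epsilon^{-2-1/((a+3)k)}$ transitions, and $\epsilon^{-2-1/(ak)}$ transitions are enough, both up to logarithmic factors. Hence no fixed number of stages can replace the coupling. To replace it up to a polylogarithmic factor, order $\log(1/\epsilon)/\log\log(1/\epsilon)$ stages are necessary and sufficient.

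## 1. INTRODUCTION

Let $X=\{X(t):t=0,1,\ldots\}$ be a Markov chain with initial distribution $\mu$ and stationary distribution $\pi$, and let $f$ be a bounded function of its state. We study the amount of simulation needed to compute

$$\alpha(G)=\sum_{t\ge0}\alpha_t\,G\{t\},\qquad \alpha_t=Ef(X(t)), \tag{1.1}$$

where $G$ is a probability on the nonnegative integers. A point mass gives the mean at one time. A uniform distribution gives an average cost over a finite horizon, and a geometric distribution gives a normalized discounted cost.

Glynn and Wong [7] compute such quantities by coupling $X$ to a stationary copy and simulating only until the two meet. Wong, Glynn, and Iglehart [13] removed the need to know $\pi$. Their first stage is one long run, whose stored states supply the starting points for the nearly stationary copies in the second stage. The same simulation can serve every $G$.

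What remains is the coupling, which [13] singles out as its key hypothesis. Later unbiased estimators [6, 8] need one as well. That a coupling *exists* is a statement about ergodicity. To *simulate* one on a large state space generally requires knowing how the model works. The natural next improvement of [13] would keep the restarts and use only the existence of the coupling. We determine how far this is possible when the coupling time has tail $O(t^{-a})$ and $G$ is named after the simulation. Our contributions are:

1. an example on which every $k$-stage black-box procedure, however adaptive or nonlinear, pays an extra factor $\epsilon^{-1/((a+3)k)}$, up to a logarithm (Theorem 1);
2. a $k$-stage procedure whose extra factor is at most $\epsilon^{-1/(ak)}$, up to logarithms (Theorem 2);
3. the order of the number of stages needed to make the extra factor polylogarithmic (Corollary 1).

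The closest coupling-free method is that of Kahalé [10]. Under polynomial decay of conditional variances, it uses restarts to estimate one $\alpha_t$, with $t$ given in advance, at cost $O(t+\epsilon^{-2})$. Like independent replication and fixed splitting, it is linear in the output. We show that linear schemes of this kind cost $\epsilon^{-2-1/a}$ when all horizons must be served (Proposition 2). We know of no earlier coupling-free method that improves this exponent.

Azarmehr, Behnezhad, Ghafari, and Sudan [1] formalize essentially our access model. They compare adaptive and nonadaptive strategies for identifying an initial state, whereas we count stages. Lee [11] builds couplings from samples on a countable alphabet by matching repeated labels. Our procedure never needs a state to repeat.

Several devices are borrowed. Telescoping over inner sample sizes comes from multilevel Monte Carlo [4, 5]. Hiding a perturbation at frequencies that the noise suppresses is familiar from deconvolution [3]. Shift registers appear in other lower bounds for Markov chains [9], and random encodings of states appear in lower bounds for reinforcement learning [12].

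Section 2 states the results and describes the procedures. Section 3 constructs the example, and Section 4 contains the proofs.

## 2. DESCRIPTION OF THE PROCEDURES AND MAIN RESULTS

A *model* consists of a complete separable metric space $S$, a transition kernel $P$ with stationary distribution $\pi$, an initial distribution $\mu$, and a measurable function $f$. Fix $a>1$ and $A\ge1$. Let $\mathcal C$ be the class of models that satisfy the following.

A1. $|f|\le1$.

A2. There is a measurable family $(P_x:x\in S)$ of laws for a pair $(X_1,X_2)$, in which $X_1$ is the chain started from $\mu$ and $X_2$ is the chain started from $x$. The two stay together from their first meeting time $T$ onward. With $P^*=\int\pi(dx)P_x$, we have $P^*(T>t)\le At^{-a}$ for $t\ge1$.

Assumption A2 is the coupling hypothesis of [13] with a tail bound added. Throughout, $C$ denotes a positive constant that depends only on $a$ and $A$ and may change from line to line. We take $\epsilon$ sufficiently small, again depending only on $a$ and $A$.

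**DEFINITION 1:** *A black-box procedure generates and stores states one at a time, at unit cost, and arranges them in runs. At each step it does one of the following:*

i. *it opens a run of stage 1 with a draw from $\mu$;*

ii. *it extends an existing run by one transition;*

iii. *it opens a run of stage $j+1$ with one transition from any stored state in a run of stage $j$.*

*Every draw uses fresh randomness. The procedure knows $S,f,a,A,\epsilon$ and sees the states, but has no other access to $\mu$ or $P$. Its choices may be adaptive and randomized. It is a $k$-stage procedure if no run has stage greater than $k$.*

The states form a forest, in which the depth of a state is its simulated time. After the simulation, $G$ is revealed and an estimate $\hat\alpha(G)$ is returned. We call a method *$\epsilon$-accurate* if

$$P(|\hat\alpha(G)-\alpha(G)|>\epsilon)\le\tfrac14\qquad\text{for every model in }\mathcal C\text{ and every }G.$$

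For $1\le k\le\infty$, let $c_k(\epsilon)$ be the smallest deterministic budget within which some $k$-stage procedure is $\epsilon$-accurate.

The estimator of [13] has two stages, but it is not black-box because it samples from $P_x$. It provides our benchmark. We use a version with a first stage of length $N$, whose empirical distribution is $\pi_N$. Given the first stage, draw $N$ independent pairs $(X_{i1},X_{i2})$ from $\int\pi_N(dx)P_x$. Stop each pair at its meeting time or at time $L=\lceil\sqrt N\rceil$, whichever is earlier. Put

$$\hat\alpha_t=\pi_Nf+\frac{I(t<L)}N\sum_{i=1}^N\big[f(X_{i1}(t))-f(X_{i2}(t))\big],\qquad \hat\alpha(G)=\sum_t\hat\alpha_tG\{t\}. \tag{2.1}$$

**PROPOSITION 1:** *If the coupling in* A2 *can be simulated, then the estimator (2.1) can be made $\epsilon$-accurate with budget $C\epsilon^{-2}$.*

Since $\alpha_t$ is within $\epsilon$ of its limit after time $C\epsilon^{-1/a}$, independent replications achieve the same accuracy with budget $C\epsilon^{-2-1/a}$. Restarts alone do not improve on this if the output is used linearly.

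**PROPOSITION 2:** *Consider a black-box procedure with budget $c$ and any number of stages. Suppose that each $\hat\alpha_t$ is an affine function of the observed values of $f$, and that the forest and the coefficients are chosen, possibly at random, before the simulation. If $E(\hat\alpha_t-\alpha_t)^2\le\epsilon^2$ for every $t$ and every model in $\mathcal C$, then $c\ge\epsilon^{-2-1/a}/C$.*

Our first main result covers all black-box procedures.

**THEOREM 1:** *For every $1\le k\le\infty$,*

$$c_k(\epsilon)\ge\frac1{C\epsilon^2}\max\left\{\frac{\epsilon^{-1/((a+3)k)}}{\log(1/\epsilon)},\ \frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right\}.$$

In particular, a method that keeps the two stages of [13] and gives up the coupling loses a power of $\epsilon$. The second result shows that an exponent of order $1/(ak)$ is correct.

**THEOREM 2:** *For every $1\le k\le\infty$,*

$$c_k(\epsilon)\le\epsilon^{-2-1/(ak)}\,(\log(1/\epsilon))^C.$$

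*The procedure uses a forest fixed in advance. For every model in $\mathcal C$, it satisfies $\sup_G|\hat\alpha(G)-\alpha(G)|\le\epsilon$ with probability at least $3/4$.*

Because the constants do not depend on $k$, the two theorems give the following.

**COROLLARY 1:** *Let $k=k(\epsilon)$. Then $\epsilon^2c_k(\epsilon)$ is bounded by a power of $\log(1/\epsilon)$ as $\epsilon\to0$ if and only if*

$$\liminf_{\epsilon\to0}\ k(\epsilon)\,\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}>0.$$

*For no choice of $k(\epsilon)$ does $\epsilon^2c_k(\epsilon)$ stay bounded.*

We now describe the procedure behind Theorem 2. A coupling is useful because it expresses a difference of means through a variable that is usually zero. We produce such variables from independent runs by clipping averages.

Let $n$ be a power of 2 and let $n\le t<2n$. For independent copies $X,X'$ of the chain, set

$$Z(s)=(X(s),X'(s+n)),\qquad F(x,x')=\tfrac12(f(x)-f(x')).$$

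Then $d_t:=EF(Z(t))=\frac12(\alpha_t-\alpha_{t+n})$. Choose an integer $M$, thresholds $\lambda_0>\cdots>\lambda_I$ with $\lambda_0\ge1$, and indices $0=i_0<\cdots<i_J=I$. Also choose times $t=s_0>s_1>\cdots>s_J$, of which only $s_0$ depends on $t$.

Put $U_0^0(z)=F(z)$. For $1\le j\le J$, $i_{j-1}\le i\le i_j$, and a pair $z$ stored at time $s_j$, generate $U_i^j(z)$ as follows.

a. If $i=i_{j-1}$, run the pair chain from $z$ for $s_{j-1}-s_j$ steps, reaching $z'$, and return $U_i^{j-1}(z')$.

b. If $i>i_{j-1}$, average $M$ independent copies of $U_{i-1}^j(z)$ and return the nearest point of $[-\lambda_i,\lambda_i]$. The average minus the returned value is the *overshoot* $O_i(z)$.

Averaging preserves expectations, so the Markov property gives the exact identity

$$d_t=\sum_{j=1}^J\ \sum_{i_{j-1}<i\le i_j}EO_i(Z(s_j))+EU_I^J(Z(s_J)). \tag{2.2}$$

We discard the last term and estimate the others by independent replication. This takes $J+1$ stages. If the runs opened at time $s_1$ are continued to time $2n-1$, one forest serves all $t\in[n,2n)$. The proof shows that the overshoots are rarely nonzero, so that few replications are needed.

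These results have several limits. The lower bounds are worst-case bounds, and the example depends on $\epsilon$. They do not apply when a single $G$ is announced in advance. We do not close the gap between $a$ and $a+3$ in the two exponents. Finally, the logarithmic factor in Theorem 2 is large, and we make no claim of practical efficiency.

## 3. THE EXAMPLE

We would like a chain whose first $H$ outputs carry separate biases of order $\epsilon$, since each bias then costs order $\epsilon^{-2}$ observations. Assumption A2 allows only rare paths to remember their initial state for that long. The bias must therefore be large on those paths, and restarts can expose it. To prevent this, we add noise that makes a rare large shift look exactly like a common small one. The noise must itself be carried by rare paths, so a further stage can remove it. We therefore use one layer of noise for each additional stage.

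Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $|\xi|$ be the distance from $\xi\in\mathbb T$ to 0. In what follows, "polynomial" means trigonometric polynomial.

**LEMMA 1:** *Let $B\ge1$ be an integer, $0<p\le1/4$, and $r=\lceil\log_2(1/p)\rceil$. On $\mathbb T$ there exist an even probability density $\varphi$, a function $w$, a symmetric probability $\nu$, and a Markov kernel $\kappa$ with the following properties.*

i. *Both $\varphi$ and $w$ are polynomials of degree at most $480rB/p$.*

ii. *For each polynomial $g$ there is a polynomial $g^\circ$ of no larger degree, with $g^\circ=0$ when $\deg g\le B$, such that*

$$\int g(\theta+u)\,\kappa(\xi,du)=\int g(\theta+\xi+u)\,\nu(du)+w(\xi)\,[g^\circ(\theta)-g^\circ(\theta+\xi)]. \tag{3.1}$$

iii. *We have $\nu\{0\}\ge1-p$ and $\int\varphi(\xi)\kappa(\xi,\{0\})\,d\xi\ge1-3p$. Also, $\kappa(\xi,\{0\})\ge1-2p$ when $|\xi|\le p/(48B)$.*

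Thus a jump drawn from $\kappa(\xi,\cdot)$ is usually zero, yet on low frequencies it acts as a shift by $\xi$ followed by noise that does not depend on $\xi$.

Fix an integer $H\ge2$, and set

$$m=\min(k,H),\qquad \frac1p=\lceil3mH^{a+2}\rceil,\qquad \Lambda=\frac{960Hr}p,\qquad B_j=\Lambda^{j-1},\qquad\Delta=8\epsilon,$$

with $r$ as in Lemma 1. Let $\varphi_j,w_j,\nu_j,\kappa_j$ be given by that lemma with $B=B_j$, for $1\le j\le m$. The degrees of $\varphi_j$ and $w_j$ are at most $D_j:=B_{j+1}/(2H)$. We assume that

$$\Lambda^m\le1/\epsilon, \tag{3.2}$$

which implies $\Delta\le p/(48B_m)$.

A state consists of an output $y=\pm1$, which is the value of $f$, and a register with slots $0,\ldots,H-1$. Each slot holds an angle $\theta\in\mathbb T$ and variables $\xi_1,\ldots,\xi_{m-1}\in\mathbb T$. A transition has four steps, with all draws made independently.

1. In each slot, draw a jump from $\kappa_j(\xi_j,\cdot)$ for each $j<m$, and add these jumps to the angle.
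2. Move every angle down one slot, discarding the angle in slot 0 and putting the angle 0 in slot $H-1$.
3. In each slot, draw every $\xi_j$ afresh from $\varphi_j$.
4. Draw $y$ with mean $\frac12\sin\theta$, where $\theta$ is the angle now in slot 0.

For $\sigma\in\{\pm1\}^H$, define the initial distribution $\mu_\sigma$ by drawing the angle in slot $t$ from $\kappa_m(\sigma_t\Delta,\cdot)$, independently for $0\le t<H$, and then performing steps 3 and 4.

**LEMMA 2:** *The model with initial distribution $\mu_\sigma$ belongs to $\mathcal C$. For $t<H$ it has $\alpha_t=\frac12\gamma_t\sin(\sigma_t\Delta)$, where $\gamma_t\in[\frac12,1]$ does not depend on $\sigma$.*

Define $\tilde\mu_\sigma$ in the same way, except that the angle in slot $t$ is $\sigma_t\Delta$ plus a draw from $\nu_m$. Under $\tilde\mu_\sigma$ every path carries the small shift. This model need not belong to $\mathcal C$, but $k$ stages cannot distinguish it from the previous one.

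**LEMMA 3:** *Consider a $k$-stage procedure with a finite budget that sees only the outputs of the states it generates. Its transcript has the same law under $\mu_\sigma$ and $\tilde\mu_\sigma$.*

The restriction to outputs is removed in the proof of Theorem 1.

## 4. PROOFS

Notation introduced within a proof is local to it. Write $\|\cdot\|$ for total variation distance, defined as a supremum over events, and put $\psi(t)=\min(1,At^{-a})$. The coupling inequality and A2 give

$$\|\mu P^t-\pi\|\le\psi(t),\qquad\int\pi(dx)\,\|P^t(x,\cdot)-\pi\|\le2\psi(t). \tag{4.1}$$

We use Bernstein's inequality in the following form [2]. Suppose that $N$ i.i.d. variables have variance at most $v$ and differ from their mean by at most $K$. Then their average differs from the mean by $x$ or more with probability at most

$$2\exp\left(-\frac{Nx^2}{2v+2Kx/3}\right). \tag{4.2}$$

**PROOF OF PROPOSITION 1:** If $\pi g=0$ and $|g|\le2$, then Eq. (4.1) gives

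$$|Eg(X(u))g(X(u+v))|\le8\,E\|P^v(X(u),\cdot)-\pi\|\le8(2\psi(v)+\psi(u)).$$

Since $\psi$ is summable, $E(\pi_Ng)^2\le C/N$.

For $t<L$, given the first stage, $\hat\alpha_t-\alpha_t$ has mean $\pi_N(f-P^tf)$ and variance at most $4/N$. For $t\ge L$, it differs from $\pi_N(f-\pi f)$ by at most $2\psi(L)\le C/\sqrt N$. The mean square error is therefore at most $C/N$ for each $t$, and by convexity for each $G$.

A pair generates at most $2(T\wedge L)+2$ states, and

$$E(T\wedge L)\le E^*T+L\,\|E\pi_N-\pi\|\le C+CL/N.$$

So the expected total cost is at most $CN$. Take $N$ to be a large multiple of $\epsilon^{-2}$, and abandon the simulation if its cost reaches a large multiple of $N$. By Markov's inequality, abandonment and an error above $\epsilon$ each have probability at most $1/8$. ■

**PROOF OF PROPOSITION 2:** Let $H=\lfloor(2\epsilon)^{-1/a}\rfloor$. Take as state an output $y=\pm1$ and a timer in $\{-H,\ldots,H\}$. The timer moves one step toward 0 at each transition and then stays there. The output is a fresh fair sign, except that when the timer leaves $\pm1$, the output takes that value.

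For $1\le t\le H$ and $\sigma=\pm1$, start the timer at $\sigma t$ with probability $2\epsilon$ and at 0 otherwise. Then $\alpha_s=2\sigma\epsilon I(s=t)$. Using common fair signs gives $P^*(T>s)\le2\epsilon I(s\le t)$ for $s\ge1$, so the model is in $\mathcal C$.

Let $n_t$ be the number of states at depth $t$, and let $W_t$ be the sum of their coefficients in $\hat\alpha_t$. The bias is at most $\epsilon$ for both signs $\sigma$, which forces $EW_t\ge1/2$. In the model whose timer always starts at 0, all outputs in the forest are independent fair signs. Hence the squared coefficients of $\hat\alpha_t$ have expected sum at most $\epsilon^2$. The Cauchy–Schwarz inequality gives $1/4\le\epsilon^2En_t$. Summing over $t$ yields $c\ge H/(4\epsilon^2)$. ■

**PROOF OF LEMMA 1:** Put $\rho=p/(24B)$ and $N=\lceil20/\rho\rceil$. Let $\varphi$ be the density proportional to

$$\left(\frac{\sin(N\xi/2)}{N\sin(\xi/2)}\right)^{2r}.$$

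Its degree is $r(N-1)\le480rB/p$. The ratio in parentheses is at least $2/\pi$ for $|\xi|\le\pi/N$, and its absolute value is always at most $\pi/(N|\xi|)$. Therefore $\varphi(\xi)\le\frac N{2\pi}(5/(N|\xi|))^{2r}$. Let $\zeta$ have density $\varphi$. Since $r\ge2$, integration gives $P(|\zeta|>x)\le(5/(Nx))^{2r-1}$. It follows that

$$P(|\zeta|>\rho/2)\le p,\qquad E|\zeta|\le7.5/N\le\rho.$$

Define $w(\xi)=P(|\xi-\zeta|\le\rho)$. This is a convolution with $\varphi$, so i holds. It is bounded by $\bar w(\xi)=P(|\zeta|\ge|\xi|-\rho)$, which is nonincreasing in $|\xi|$ and has integral at most $2(\rho+E|\zeta|)\le4\rho$.

Let $F_n$ be the Fejér density, for which $\int e^{ilu}F_n(u)\,du=(1-|l|/n)^+$. The de la Vallée Poussin kernel $V=2F_{2B}-F_B$ is even and has $\|V\|_1\le3$. It satisfies $g*V=g$ when $\deg g\le B$. Every polynomial obeys $\|g'\|_1\le(\deg g)\|g\|_1$ [14], so $\|V'\|_1\le6B$. Set

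$$e(u)=\int\bar w(x)\,|V'(u+x)|\,dx.$$

This function is even, and its integral $p'$ is at most $24\rho B=p$. Integrating $V'$ along the shorter arc from $u$ to $u+\xi$ and using the monotonicity of $\bar w$, we get

$$w(\xi)\,|V(u+\xi)-V(u)|\le e(u). \tag{4.3}$$

Now let $\nu=(\delta_0+e(u)\,du)/(1+p')$ and

$$\kappa(\xi,du)=\frac{w(\xi)\delta_0(du)+(1-w(\xi))\delta_\xi(du)+\{e(u-\xi)+w(\xi)[V(u-\xi)-V(u)]\}\,du}{1+p'}.$$

This measure has mass 1, and it is nonnegative by Eq. (4.3). Substitution gives Eq. (3.1) with $g^\circ=(g-g*V)/(1+p')$.

Finally, $\nu\{0\}\ge1-p$. For $|\xi|\le\rho/2$ we have $w(\xi)\ge1-p$, so $\kappa(\xi,\{0\})\ge(1-p)/(1+p)\ge1-2p$. Such $\xi$ have $\varphi$-probability at least $1-p$, which completes iii. ■

**PROOF OF LEMMA 2:** Drive two copies of the chain with the same random numbers. Once equal, they remain equal. After $H$ transitions the state no longer depends on the initial state. Hence the law at time $H$ is the stationary distribution, and $T\le H$.

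The copies agree at time 1 if all their angles are then zero. At that time, an angle in the copy started from $\mu_\sigma$ is a sum of at most $m$ jumps, counting its initial value as a jump. An angle in the stationary copy is a sum of at most $(H-1)(m-1)$ jumps. There are thus at most $mH^2$ jumps in all, each nonzero with probability at most $3p$. Consequently $P^*(T>1)\le3pmH^2\le H^{-a}$. Together with $T\le H$, this proves A2.

The angle used for the output at time $t<H$ is the initial angle of slot $t$ plus $t(m-1)$ independent jumps. By Eq. (3.1),

$$\int e^{iu}\kappa_j(\xi,du)=e^{i\xi}\int e^{iu}\nu_j(du).$$

Since $\varphi_j$ and $\nu_j$ are symmetric, this angle $\theta$ has $Ee^{i\theta}=\gamma_te^{i\sigma_t\Delta}$, where $\gamma_t$ is a product of at most $mH$ real factors that do not depend on $\sigma$. By part iii of Lemma 1, each factor lies in $[1-6p,1]$. So $\gamma_t\ge1-6pmH\ge1/2$. ■

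**PROOF OF LEMMA 3:** Condition on the procedure's own randomness. The probability of a possible transcript is then the probability that the forest it describes, regarded as fixed, produces the outputs it lists. It therefore suffices to treat a fixed forest with prescribed outputs.

The outputs at depth $t$ involve only slot $t-s$ of the states at depth $s$. These collections of variables are independent for different $t$ and for different trees. For $t\ge H$ they do not involve the initial distribution. We may thus fix one tree and one $t<H$.

A state at depth $s\le t$ has stage at most $\min(k,s+1)\le m$. Say that it has *height* $j$ if its stage is $m+1-j$. For such a state $v$, let $L_v(\theta)$ be the probability of the prescribed depth-$t$ outputs in the subtree rooted at $v$, given that the angle in slot $t-s$ of $v$ is $\theta$. The $\xi$-variables of $v$ are independent of this angle and are integrated out. With $D_0=0$, we claim that $L_v$ is a polynomial and that

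$$\deg L_v\le1+2(t-s)D_{j-1}\le B_j. \tag{4.4}$$

The point is that this bound does not depend on the size of the tree. The second inequality follows from the definition of $D_{j-1}$. We prove the first by backward induction on $s$.

If $s=t$, then $L_v(\theta)=\frac12(1\pm\frac12\sin\theta)$. Suppose that $s<t$. At most one child of $v$ continues the same run, and it has height $j$. All other children have height $j-1$. If $j=1$, there are no other children. Then $L_v$ is either constant or a convolution of the function of its one child, and the claim follows.

Let $j\ge2$. Condition on all the $\xi$-variables in the relevant slot of $v$ except $\xi=\xi_{j-1}$. Given $\xi$ as well, the children are independent. For each child, first average its function over the jumps with index other than $j-1$. This is a convolution that does not involve $\xi$ and does not raise the degree. Then apply Eq. (3.1) to the remaining jump.

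The children of height $j-1$ have degree at most $B_{j-1}$. For them the last term of Eq. (3.1) vanishes, so together they contribute a bounded factor of the form $\Psi(\theta+\xi)$. The continuing child contributes a factor

$$g_1(\theta+\xi)+w_{j-1}(\xi)\,[g^\circ(\theta)-g^\circ(\theta+\xi)],$$

where $g_1$ is bounded and $\deg g^\circ\le1+2(t-s-1)D_{j-1}$. If there is no continuing child, take $g_1=1$ and $g^\circ=0$. Integrating the product against $\varphi_{j-1}$, and dropping subscripts, we obtain

$$\int\varphi(\xi)(\Psi g_1)(\theta+\xi)\,d\xi-\int(\varphi w)(\xi)(\Psi g^\circ)(\theta+\xi)\,d\xi+g^\circ(\theta)\int(\varphi w)(\xi)\Psi(\theta+\xi)\,d\xi.$$

Each integral is a convolution with a polynomial of degree at most $2D_{j-1}$. The whole expression therefore has degree at most $1+2(t-s)D_{j-1}$ in $\theta$. Averaging over the other $\xi$-variables preserves this bound and proves Eq. (4.4).

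The root $v$ has height $m$, so $\deg L_v\le B_m$. One more application of Eq. (3.1) gives

$$\int L_v(u)\,\kappa_m(\sigma_t\Delta,du)=\int L_v(\sigma_t\Delta+u)\,\nu_m(du).$$

These are the required probabilities under $\mu_\sigma$ and $\tilde\mu_\sigma$. ■

**PROOF OF THEOREM 1:** Take an $\epsilon$-accurate $k$-stage procedure with budget $c$. We first show that, for any $H\ge2$ satisfying Eq. (3.2),

$$c\ge\frac H{384\,\epsilon^2}. \tag{4.5}$$

*Hiding the register.* Let $N=12c^2$ and fix keys $K_1,\ldots,K_N\in\mathbb T^{mH}$. Present the state with output $y$ and register $z$ as $(y,u,z+K_u)$, where $u$ is drawn uniformly from $\{1,\ldots,N\}$ whenever a state is generated. For fixed keys, this is a one-to-one recoding of the chain with an i.i.d. coordinate added. It has the same $\alpha_t$. It also belongs to $\mathcal C$, because the coupled copies can share $u$. So the procedure is accurate for every choice of keys.

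Now let the keys be independent and uniform. Until an index $u$ repeats, each new pair $(u,z+K_u)$ can be replaced by an independent uniform pair without changing the law of the experiment. A repetition has probability at most $c^2/N=1/12$. By inventing these pairs itself, a procedure that sees only outputs can therefore imitate the given one. For every $\sigma$ and $t$, it estimates $\alpha_t$ under $\mu_\sigma$ to within $\epsilon$ with probability at least $2/3$.

*Bounding the information.* Let $Q_\sigma$ be the law of this procedure's transcript. By Lemma 3 we may compute it under $\tilde\mu_\sigma$. Fix $\sigma$. For some $t<H$, the expected number of states generated at depth $t$ is at most $c/H$. Let $\sigma'$ differ from $\sigma$ only in coordinate $t$.

Under $\tilde\mu_\sigma$, an angle destined for the output at time $s<H$ equals $\sigma_s\Delta$ plus accumulated noise. The jumps do not depend on the angles, so the law of this noise does not depend on $\sigma$. Enlarge the transcript by recording the noise and the $\xi$-variables of each state. The only conditional laws that then differ under $\sigma$ and $\sigma'$ are those of the outputs at depth $t$.

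These outputs are signs whose means $x,x'$ lie in $[-\frac12,\frac12]$ and differ by at most $\Delta$. Their relative entropy is at most their chi-square divergence, which is $(x-x')^2/(1-x'^2)\le4\Delta^2/3$. The chain rule and Pinsker's inequality [2] give

$$\|Q_\sigma-Q_{\sigma'}\|^2\le\frac{2\Delta^2c}{3H}.$$

By Lemma 2, the values of $\alpha_t$ under $\mu_\sigma$ and $\mu_{\sigma'}$ differ by $\gamma_t\sin\Delta\ge\Delta/\pi>2\epsilon$. Success with probability $2/3$ in both cases requires $\|Q_\sigma-Q_{\sigma'}\|\ge1/3$. This proves Eq. (4.5).

*Choosing $H$.* Put $\ell=\log(1/\epsilon)$, and note that $\Lambda\le CmH^{a+3}\log H$. Since $m\le H$, we have $m\log\Lambda\le CH\log H$. So Eq. (3.2) holds for every $k$ when $H$ is a small constant multiple of $\ell/\log\ell$. This gives the second term of the maximum.

For the first term, let $H=\lfloor\epsilon^{-1/((a+3)k)}/\ell\rfloor$. If $H<2$, the second term is the larger one. Otherwise $k\log H\le\ell$, and so $\Lambda\le C\ell H^{a+3}\le\epsilon^{-1/k}$. Again Eq. (3.2) holds, and Eq. (4.5) completes the proof. ■

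**PROOF OF THEOREM 2:** Set

$$\eta=\frac\epsilon{\log^2(1/\epsilon)},\qquad\ell=\lceil3\log(1/\eta)\rceil,\qquad n_0=\eta^{-1/(ak)}.$$

We may assume $\ell\ge48$. Write $x\lesssim y$ for $x\le C\ell^Cy$. Let $L$ be the smallest power of 2 with $L^{-a}\le\eta$.

We claim that for each power of 2, $n<L$, all the $d_t$ with $n\le t<2n$ can be estimated at total cost $\lesssim n_0/\eta^2$, in such a way that each has error at most $2\eta$ with probability at least $1-2\ell e^{-\ell}$.

*The claim implies the theorem.* Estimate $\alpha_0$ and $\alpha_1$ to within $\eta$ by $C\ell/\eta^2$ independent replications. Since $L\le2/\eta$, all our estimates succeed together with probability at least $3/4$.

The map $t\mapsto t+n$ sends $[n,2n)$ into the next dyadic block. Starting from any $t\ge1$, at most $\log_2L$ such steps lead to a time $t^*\ge L$, where $|\alpha_{t^*}-\pi f|\le2A\eta$. Adding the estimates of the differences $2d_s$ along the way gives every $\alpha_t-\pi f$, $t\ge1$, with error at most $C\ell\eta$. The case $t=1$, combined with the estimate of $\alpha_1$, gives $\pi f$. Hence every $\alpha_t$, and so every $\alpha(G)$, is obtained with error at most $C\ell\eta\le\epsilon$. The total cost is $\lesssim n_0/\eta^2$, as required.

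*Parameters.* By Eq. (4.2), independent replications of $Z$ reach the claimed accuracy at cost $\lesssim n/\eta^2$. This settles $k=1$, because then $n<n_0$. It also settles $n<\max(n_0,4\ell)$.

In the remaining cases, consider the procedure of Section 2 with

$$R=6\ell,\qquad M=R^2,\qquad\lambda_i=\ell R^{-i},\qquad h=\lfloor n/(2\ell)\rfloor,\qquad s_j=n-jh\quad(j\ge1).$$

Let $I$ be the least nonnegative integer with $4A\lambda_I(n/2)^{-a}\le\eta$. Since $n^{-a}>\eta$, we have

$$1\le I\le\ell,\qquad R^I\lesssim n^{-a}/\eta. \tag{4.6}$$

Take $J=\min(k-1,I)$, and choose the $i_j$ with gaps at most $g=\lceil I/J\rceil$. Then every $s_j$ is at least $n/2$, and $s_{j-1}-s_j\ge h\ge n/(4\ell)$. Put

$$\beta=6Ah^{-a},\qquad q=\beta R^g.$$

Because $g\le1+I/(k-1)$, Eq. (4.6) gives

$$q\lesssim n^{-a}\left(\frac{n^{-a}}\eta\right)^{1/(k-1)}=\left(\frac{n_0}n\right)^{ak/(k-1)}\le\frac{n_0}n, \tag{4.7}$$

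where $k/(k-1)$ is read as 1 if $k=\infty$. If $q>1/(2\ell^3)$, then $n\lesssim n_0$, and independent replications again suffice. We therefore assume $q\le1/(2\ell^3)$.

Let $\Pi=\pi\otimes\pi$, and let $\delta(z)$ be the total variation distance from $\Pi$ of the pair chain $h$ steps after leaving $z$. It also bounds that distance at all later times. By Eq. (4.1), the law of $Z(s)$ is within $2\psi(s)$ of $\Pi$, and

$$\Pi\delta\le\beta,\qquad E\delta(Z(s_j))\le\beta. \tag{4.8}$$

*The discarded term.* Exchanging the two coordinates of $z$ changes the law of $U_i^j(z)$ into that of $-U_i^j(z)$. So $U_i^j(z)$ is symmetric about 0 when $z$ is drawn from $\Pi$. Since $|U_I^J|\le\lambda_I$, the last term of Eq. (2.2) is at most $4\lambda_I\psi(n/2)\le\eta$ in absolute value.

*Conditional means.* Fix $j\ge1$, and write $b=i_{j-1}$ and $e=i_j$. For $b\le i\le e$, the variable $U_i^j(z)$ has the form $\Phi(Y_1,\ldots,Y_N)$, where $N=M^{i-b}$ and the $Y_l$ are independent copies of $U_b^j(z)$. The map $\Phi$ is built from averages and clippings. It is therefore odd, and

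$$|\Phi(y)-\Phi(y')|\le\frac1N\sum_l|y_l-y_l'|.$$

Couple each $Y_l$, independently, to a copy $Y_l'$ generated from its own starting point with law $\Pi$. This can be done with $P(Y_l\ne Y_l')\le\delta(z)$. (The coupling is used only in the analysis.) By symmetry $E\Phi(Y')=0$, so

$$|EU_i^j(z)|\le2\lambda_b\,\delta(z). \tag{4.9}$$

*Conditional variances.* Let $v_j=\int\Pi(dz)\,E[U_{i_j}^j(z)^2]$, so that $v_0\le1$. Clipping does not increase variance. Hence

$$\operatorname{var}U_i^j(z)\le R^{-2(i-b)}E[U_b^j(z)^2]\le R^{-2(i-b)}\big(v_{j-1}+\lambda_b^2\delta(z)\big). \tag{4.10}$$

By stationarity, the $\Pi$-integral of $E[U_b^j(z)^2]$ is exactly $v_{j-1}$. By Eq. (4.9), $(EU_e^j(z))^2\le2\lambda_b\lambda_e\delta(z)$. The first inequality in Eq. (4.10) and Eq. (4.8) now give $v_j\le R^{-2(e-b)}v_{j-1}+2\lambda_b\lambda_e\beta$. Thus

$$R^{2e}v_j\le R^{2b}v_{j-1}+2\ell^2q.$$

Since $J\le\ell$ and $2\ell^3q\le1$, we conclude that $v_j\le2R^{-2i_j}$ for every $j$.

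*Overshoots are rare.* Call $z$ good if $\delta(z)\le\ell^{-2}R^{-g}$. By Eq. (4.8), $Z(s_j)$ fails to be good with probability at most $\ell^2q$.

Let $z$ be good and let $b<i\le e$. By Eqs. (4.9) and (4.10), the $R^2$ copies of $U_{i-1}^j(z)$ have mean at most $2\lambda_i/\ell^2\le\lambda_i/2$ in absolute value, and variance at most $3R^2\lambda_i^2/\ell^2$. They differ from their mean by at most $2R\lambda_i$. By Eq. (4.2) with $x=\lambda_i/2$, their average leaves $[-\lambda_i,\lambda_i]$ with probability at most

$$2\exp\left(-\frac1{24/\ell^2+8/(3R)}\right)\le2e^{-\ell}.$$

As $q\ge n^{-a}>\eta\ge e^{-\ell}$, it follows that

$$P\big(O_i(Z(s_j))\ne0\big)\le2\ell^2q.$$

*Cost.* We also have $|O_i|\le\lambda_{i-1}$, so the second moment of $O_i(Z(s_j))$ is at most $2\ell^2q\lambda_{i-1}^2$. By Eq. (4.2), the average of

$$N_i=\left\lceil\frac{4\ell^5q\lambda_{i-1}^2}{\eta^2}+\frac{2\ell^2\lambda_{i-1}}\eta\right\rceil$$

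independent copies estimates its mean to within $\eta/\ell$, except with probability at most $2e^{-\ell}$. There are at most $\ell$ such terms in Eq. (2.2). So $d_t$ is obtained with the claimed accuracy and probability.

One copy, shared by all $t\in[n,2n)$, requires at most $5nR^{2i}$ states. By Eq. (4.6) and $q\ge n^{-a}$,

$$5nR^{2i}N_i\lesssim n\left(R^{2i}+\frac q{\eta^2}+\frac{R^i}\eta\right)\lesssim\frac{nq}{\eta^2}.$$

By Eq. (4.7), this is $\lesssim n_0/\eta^2$. Summing over $i\le\ell$ proves the claim. The forest is fixed in advance and has at most $J+1\le k$ stages. ■
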